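\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Lotteries, Discretization and Existence in Linear-Quadratic Stochastic Stackelberg Games under Convex Control Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop linear-quadratic Stackelberg games driven by a $d$-dimensional Brownian motion, with bounded coefficients, nonnegative state weights and uniformly positive control weights. Both controls may enter the diffusion, and the follower's control is confined to a closed convex set $\Gamma$. We determine exactly the sets $\Gamma$ for which three basic properties of the unconstrained theory hold for all choices of the other data.

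Let $K$ be the recession cone of $\Gamma$. Put $\kappa=\dim K$ if $K$ is a subspace and $\kappa=\dim K-1$ otherwise. First, public lotteries are worthless to the leader in every game if and only if $\Gamma$ is affine or $\kappa<d$. For every other $\Gamma$ there are games in which one coin toss divides her cost by an arbitrarily large factor. Second, among games with deterministic piecewise continuous coefficients, the values with piecewise constant controls always converge to the continuous-time value if and only if $\Gamma$ is affine or bounded. Third, every game has a global Stackelberg solution if and only if $\Gamma$ is affine. For the no-shorting constraint $\Gamma=\R^m_+$, the first property holds exactly when $m\le d$, and the other two fail for all $m$ and $d$.
\end{abstract}

\section{Introduction}

A Stackelberg game, named after the market model of von Stackelberg \cite{S}, is played in two stages. The leader commits to a strategy. The follower, who knows this strategy, then minimizes his own cost. When the commitment covers the whole time horizon, the leader's best strategy and the response to it form a global solution.

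We recall the works closest to ours. Yong \cite{Y} treated the linear-quadratic (LQ for short) game with random coefficients and controlled diffusion through Riccati equations. Bensoussan, Chen and Sethi \cite{BCS} obtained maximum principles for global solutions. Zhang and Zhang \cite{ZZ} added convex control constraints, motivated by the prohibition of short sales (see Hu and Zhou \cite{HZ} for one player). They characterized the follower's response by a forward-backward equation with a projection operator, and wrote down the Hamiltonian system of an optimal leader. Gou et al.\ \cite{GHLK} considered affine constraints. Hern\'andez et al.\ \cite{HHHP} and Li, Zhang and Zhu \cite{LZZ} studied closed-loop games by running the follower's backward equation forward, a device that we also use.

The projection makes the leader's problem nonconvex. Economists have long known that nonconvex incentive problems reward randomization; see Prescott and Townsend \cite{PT}, Arnott and Stiglitz \cite{AS} and, for dynamic problems in discrete time, Shen, K\"ubler and Zhou \cite{SKZ}. In continuous time one expects the Brownian motion to supply every lottery for free, since the sign of a short increment is a fair coin. (Compare the convexity of the set values in \.I\c{s}eri and Zhang \cite{IZ}.) However, a follower who controls the diffusion can bet on that increment and insure himself against the coin. He needs a position of order $\eta^{-1/2}$ during a time $\eta$. Its quadratic cost stays bounded, and it is available exactly along the recession cone of his constraint set $\Gamma$.

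In this paper we work with the adapted open-loop (AOL for short) model of \cite{ZZ} and classify its constraint sets. Our results are the following.

\begin{itemize}
\item \emph{Lotteries.} The Brownian motion can replace all public lotteries, in every game, exactly when $\Gamma$ is affine or $d$ exceeds the index $\kappa(\Gamma)$ of the abstract. Otherwise the leader's value can depend on a coin that enters neither the dynamics nor the costs.

\item \emph{Discretization.} For deterministic piecewise continuous coefficients, the game is always the limit of its discrete-time versions exactly when $\Gamma$ is affine or bounded. Thus convergence can fail for a single no-shorting constraint, and lotteries do not repair the failure. Kreps and Schachermayer \cite{KS} found a failure of convergence, with a different cause, in utility maximization.

\item \emph{Existence.} Every non-affine $\Gamma$ occurs in a game that has no global solution. So the standing assumptions of \cite{ZZ} do not guarantee the optimum described there.
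\end{itemize}

Several tools are borrowed. Coins are embedded as in Bass \cite{B}. The obstruction to convergence comes from the bi-martingales of Aumann and Hart \cite{AH}. The convergence proof combines Lindeberg's replacement method with a stepwise coupling in the manner of Berkes and Philipp \cite{BP}. The nonexistence example adapts Bolza's classical one.

Section \ref{sec2} states the main theorem and two stability lemmas. Section \ref{sec3} treats the three questions in turn, and Section \ref{sec4} lists what remains open. The appendices contain facts on projections and the convergence proof for bounded sets.

\section{Preliminaries}\label{sec2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with natural filtration $\F=(\mathcal F_t)$. A \emph{basis} is a filtered probability space, with filtration $\G=(\mathcal G_t)$, on which $W$ is a $\G$-Brownian motion. All filtrations satisfy the usual conditions. We write $\|\cdot\|$ for the norm of a random variable in $L^2(\Omega)$ and of a process in $L^2([0,T]\times\Omega)$. The Euclidean projection onto a closed convex set $\Lambda$ is $\PP_\Lambda$. The letter $c$ denotes a constant that may change from line to line.

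The leader chooses $u$ and the follower chooses $v$. The state is
\begin{equation}\label{state}
\dd x=(Ax+B_1u+B_2v)\dd t+(Cx+D_1u+D_2v)\dd W,\qquad x(0)=x_0\in\R^n .
\end{equation}
Here $C,D_1,D_2$ are linear maps into $\R^{n\times d}$, and a star denotes their adjoints. With $w_1=u$ and $w_2=v$, the costs are
\[
\J_i(u,v)=\frac12\E\Big[\int_0^T\big(\ip{Q_ix}{x}+\ip{R_iw_i}{w_i}\big)\dd t+\ip{\Phi_ix(T)}{x(T)}\Big],\qquad i=1,2 .
\]
A \emph{game} is a choice of dimensions, horizon and data satisfying the following assumptions.

\begin{description}
\item[(H1)] The coefficients are bounded progressively measurable functionals of $W$, and $\Phi_1,\Phi_2$ are bounded and $\mathcal F_T$-measurable.
\item[(H2)] The weights are symmetric, $Q_i\ge0$, $\Phi_i\ge0$, and $R_i\ge\delta I$ for some $\delta>0$.
\item[(H3)] The controls $u$ and $v$ take values in nonempty closed convex sets $\Gamma_1\subset\R^{m_1}$ and $\Gamma\subset\R^m$.
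\end{description}

Our examples contain additive constants in the dynamics and inside the squared cost terms. These are produced by one extra state coordinate that is identically $1$.

\subsection{AOL information structure}

On a given basis, let $\mathcal U$ and $\mathcal V$ be the sets of square integrable $\G$-progressive controls satisfying (H3).

\medskip\noindent\textbf{Problem (AOL-F)} Given $u\in\mathcal U$, minimize $\J_2(u,\cdot)$ over $\mathcal V$.

\medskip\noindent By strong convexity there is a unique minimizer $v[u]$. The gradient of $\J_2(u,\cdot)$ is $R_2v+B_2^\top p+D_2^*q$, where
\begin{equation}\label{adj}
\dd p=-(A^\top p+C^*q+Q_2x)\dd t+q\,\dd W+\dd N
\end{equation}
and $p(T)=\Phi_2x(T)$. Here $N$ is a square integrable martingale, null at zero and orthogonal to $W$. This backward equation has a unique square integrable solution \cite[Section 5.1]{EPQ}, and $N=0$ if $\G=\F$. Hence $v=v[u]$ if and only if
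\begin{equation}\label{foc}
v=\varphi(p,q):=\arg\min_{w\in\Gamma}\Big\{\tfrac12\ip{R_2w}{w}+\ip{B_2^\top p+D_2^*q}{w}\Big\}.
\end{equation}
The map $\varphi$ is Lipschitz in $(p,q)$, uniformly in $(t,\omega)$.

\medskip\noindent\textbf{Problem (AOL-L)} Find $V(\G)=\inf_{u\in\mathcal U}\J_1(u,v[u])$.

\medskip\noindent The \emph{value} of the game is $V=V(\F)$, and a \emph{global solution} is a minimizer for $\F$. The \emph{lottery value} $\underline V\le V$ is the infimum of $V(\G)$ over all bases. Lotteries are public, since both players observe $\G$.

For $T/h\in\mathbb N$, let $\mathcal U_h$ and $\mathcal V_h$ consist of the $\F$-adapted controls that are constant on each interval $[jh,(j+1)h)$. The \emph{discrete-time value} $V_h$ is the leader's value when both players are restricted to these sets.

The recession cone of $\Gamma$ is $K=\{r:\Gamma+r\subset\Gamma\}$. We put
\[
\kappa(\Gamma)=\begin{cases}\dim K&\text{if $K$ is a linear subspace},\\ \dim K-1&\text{otherwise}.\end{cases}
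\]
Thus $\kappa=0$ for bounded sets, and $\kappa(\R^m_+)=m-1$.

\begin{theorem}\label{main}
Fix $d\ge1$ and a nonempty closed convex set $\Gamma\subset\R^m$. Consider all games satisfying \emph{(H1)--(H3)} with this $d$ and this $\Gamma$.
\begin{enumerate}
\item[(a)] $V=\underline V$ in every game if and only if $\Gamma$ is affine or $\kappa(\Gamma)<d$.
\item[(b)] $V_h\to V$ as $h\to0$ in every game with deterministic piecewise continuous coefficients if and only if $\Gamma$ is affine or bounded.
\item[(c)] Every game has a global solution if and only if $\Gamma$ is affine.
\end{enumerate}
\end{theorem}

Piecewise continuous means continuous except for finitely many jumps. The theorem follows from Theorems \ref{lotpos}--\ref{exist} below.

\subsection{Stability of the follower's response}

\begin{lemma}\label{stab}
Let $(u,v)\in\mathcal U\times\mathcal V$ have state $x$. Let $(p,q,N)$ be any square integrable solution of \eqref{adj}, and put $e=p(T)-\Phi_2x(T)$. Then
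\[
\|v[u]-v\|^2\le c\big(\|v-\varphi(p,q)\|^2+\|e\|^2\big).
\]
If $\Gamma$ is bounded, $\|e\|^2$ may be replaced by $\|e\|_{L^{3/2}}$. The constant depends only on the game.
\end{lemma}

\paragraph{Proof.}
Let $x^w$ solve \eqref{state} with $x_0=0$, $u=0$ and $v=w$. Set
\[
G(v)[w]=\E\Big[\int_0^T\ip{Q_2x}{x^w}\dd t+\ip{\Phi_2x(T)}{x^w(T)}\Big].
\]
For fixed $u$, the map $G$ is affine, Lipschitz and monotone. It\^o's formula gives
\[
\E\int_0^T\ip{B_2^\top p+D_2^*q}{w}\dd t=G(v)[w]+\E\ip{e}{x^w(T)} .
\]
Take $v'=\varphi(p,q)$ and $w=v[u]-v'$. Adding the variational inequalities for $v'$ and $v[u]$, and then using $G(v[u])[w]\ge G(v')[w]$, we get
\[
\delta\|w\|^2\le G(v)[w]-G(v[u])[w]+\E\ip{e}{x^w(T)}\le c\|v-v'\|\,\|w\|+\E\ip{e}{x^w(T)} .
\]
Finally $\|x^w(T)\|\le c\|w\|$, and $\|x^w(T)\|_{L^3}\le c$ when $\Gamma$ is bounded. \hfill$\Box$

\begin{lemma}\label{gal}
Let $V^k$ be the leader's value when the players are restricted to closed convex sets $\mathcal U^k\subset\mathcal U$ and $\mathcal V^k\subset\mathcal V$. If $\operatorname{dist}(u,\mathcal U^k)\to0$ and $\operatorname{dist}(v[u],\mathcal V^k)\to0$, then $\limsup_kV^k\le\J_1(u,v[u])$.
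\end{lemma}

\paragraph{Proof.}
Choose $u_k\to u$ and $v_k'\to v[u]$ in these sets. Let $v_k$ be the response to $u_k$ in $\mathcal V^k$. Then $\J_2(u_k,v_k)\le\J_2(u_k,v_k')\to\J_2(u,v[u])$. Hence $(v_k)$ is bounded and is a minimizing sequence for $\J_2(u,\cdot)$. Strong convexity gives $v_k\to v[u]$, and $\J_1$ is continuous. \hfill$\Box$

\section{Linear quadratic Stackelberg games under convex constraint}\label{sec3}

\subsection{The value of lotteries}

The next condition says that the adjoint can be shaken in any direction $\xi$ by a noise against which the follower cannot take a large hedge.

\begin{description}
\item[(L)] For a.e.\ $(t,\omega)$ and every $\xi\in\R^n$ there is a unit vector $f\in\R^d$ with $\ip{D_2(t)r}{\xi f^\top}\ge0$ for all $r\in K$.
\end{description}

\begin{theorem}\label{lotpos}
Assume \emph{(H1)--(H3)}. If $\Gamma$ is affine or \emph{(L)} holds, then $V=\underline V$. Condition \emph{(L)} always holds when $\kappa(\Gamma)<d$.
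\end{theorem}

\paragraph{Proof.}
If $\kappa(\Gamma)<d$, Proposition \ref{cone}(i) shows that the convex cone $\{(D_2r)^\top\xi:r\in K\}$ is not all of $\R^d$. It therefore lies in a half-space, which is (L).

Let $\Gamma$ be affine. On any basis, replace $u$, $v=v[u]$ and $x$ by their conditional expectations $\bar u,\bar v,\bar x$ given $\mathcal F_t$. Then $\bar x$ is the state of $(\bar u,\bar v)$. Optimality of $v$ means that $\E\int\ip{R_2v}{w}\dd t+G(v)[w]=0$ for all $w$ with values in the direction space of $\Gamma$. For $\F$-adapted $w$, conditioning does not change this expression. Hence $\bar v=v[\bar u]$, and Jensen's inequality gives $V\le\J_1(u,v)$.

From now on assume (L).

\emph{Step 1: reduction to fair coins.} Fix a basis, a control $u$ and $\eps>0$. Approximate $u$ and $v[u]$ by admissible step processes with finitely many values that are deterministic near time $0$. By Lemma \ref{gal}, there are dates $0<t_1<\dots<t_k<T$ and finite-valued $\mathcal G_{t_j}$-measurable signals $S_j$ such that
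\[
V(\mathbb H)\le\J_1(u,v[u])+\eps ,
\]
where $\mathbb H$ is generated by $W$ and by $S_j$ revealed at $t_j$. The number $V(\mathbb H)$ depends only on the law of $(W,S)$.

The increments of $W$ after $t_j$ are independent of $\mathcal G_{t_j}$. So this law can be realized by
\[
S_j=F_j\big(W(\cdot\wedge t_j),S_1,\dots,S_{j-1},U_j\big),
\]
with independent uniform variables $U_j$ that are independent of $W$. Let $\mathbb K$ be generated by $W$ and by $U_j$ revealed at $t_j$. The pair $(W,S)$ is a function of $\mathcal H_t$-measurable data and of noises independent of $\mathcal K_t$. Hence $\mathbb H$-martingales are $\mathbb K$-martingales. A solution of \eqref{adj}--\eqref{foc} for $\mathbb H$ is then one for $\mathbb K$, so $V(\mathbb K)\le V(\mathbb H)$.

Now keep only the first $l$ binary digits of each $U_j$, and reveal them at distinct dates in $(t_j,t_j+1/l)$. Apply Lemma \ref{gal} again as $l\to\infty$. It remains to prove $V\le\J_1(u,v[u])$ when $\G$ is generated by $W$ and finitely many independent fair coins $\zeta_j=\pm1$, revealed at dates $0<t_1<\dots<t_k<T$.

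\emph{Step 2: drawing the coins from $W$.} Let $(v,x,p,q,N)$ be the response to $u$, its state and its adjoint. For $s\in\{\pm1\}^k$, a superscript $s$ denotes the section on $\{\zeta=s\}$. These sections are square integrable and $\F$-adapted. At time $t$ they depend only on the $s_j$ with $t_j\le t$. Martingale representation between the dates gives
\[
N^s(t)=\sum_js_j\xi_j^s\mathbf 1_{t\ge t_j},
\]
where $\xi_j^s\in L^2(\mathcal F_{t_j})$ depends only on $s_1,\dots,s_{j-1}$.

For small $\eta>0$, let $I_j=(t_j-\eta,t_j]$ and $I=\bigcup_jI_j$. We define $\mathcal F_{t_j}$-measurable coins $\zeta_j^\eta$ recursively. Let $\xi_j^\eta$ be $\E[\xi_j^s\mid\mathcal F_{t_j-\eta}]$ evaluated at the earlier coins. For $t\in I_j$, let $f(t)$ be given by (L) for $\xi_j^\eta$. It can be chosen as a Borel function of $(D_2(t),\xi_j^\eta)$, because the relation in (L) is closed and the sphere is compact. The process $b(t)=\int_{t_j-\eta}^t\ip{f}{\dd W}$ is a Brownian motion independent of $\mathcal F_{t_j-\eta}$. Put
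\[
\zeta_j^\eta=\operatorname{sgn}b(t_j)=\int_{I_j}\theta\,\dd b,\qquad
\theta(t)=\frac{2}{\sqrt{2\pi(t_j-t)}}\exp\Big(-\frac{b(t)^2}{2(t_j-t)}\Big)>0 .
\]
Let $\rho=\theta\,\xi_j^\eta f^\top$ on $I_j$, and $\rho=0$ off $I$. Then
\begin{equation}\label{rho}
\int_{I_j}\rho\,\dd W=\zeta_j^\eta\xi_j^\eta,\qquad \|\rho\|^2=\sum_j\|\xi_j^\eta\|^2\le c,\qquad \ip{D_2r}{\rho}\ge0\quad(r\in K).
\end{equation}

\emph{Step 3: the follower does not react.} Let $(u^\eta,v^\eta,x^\eta,p^\eta,q^\eta,N^\eta)$ be the sections evaluated at $s=\zeta^\eta$. They are $\F$-adapted, and $x^\eta$ is the state of $(u^\eta,v^\eta)$. Moreover $v^\eta=\varphi(p^\eta,q^\eta)$ and $p^\eta(T)=\Phi_2x^\eta(T)$. Solve \eqref{adj} forward from $p(0)$, with state $x^\eta$, integrand $\tilde q=q^\eta+\rho$ and $N=0$. The solution $\tilde p$ satisfies
\[
(\tilde p-p^\eta)(t)=-\int_0^tA^\top(\tilde p-p^\eta)\dd s+\Big(\int_0^t\rho\,\dd W-N^\eta(t)-\int_0^tC^*\rho\,\dd s\Big).
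\]
By \eqref{rho}, the bracket is bounded in $L^2(\Omega)$. It tends to $0$ as $\eta\to0$, uniformly for $t\notin I$, because $\E[\xi_j^s\mid\mathcal F_{t_j-\eta}]\to\xi_j^s$ and $\|\int_0^T|\rho|\dd s\|\le c\sqrt\eta$. Hence $\|\tilde p-p^\eta\|\to0$ and $\|\tilde p(T)-\Phi_2x^\eta(T)\|\to0$. Furthermore,
\[
|v^\eta-\varphi(\tilde p,\tilde q)|\le c|\tilde p-p^\eta|+c\,\mathbf 1_I\big(1+|p^\eta|+|q^\eta|+|\varphi(0,\rho)|\big).
\]
Here $|p^\eta|+|q^\eta|\le\sum_s(|p^s|+|q^s|)$. Proposition \ref{cone}(ii) and \eqref{rho} give $\|\mathbf 1_I\varphi(0,\rho)\|^2\le c\eps+c_\eps k\eta$ for every $\eps>0$. Lemma \ref{stab} now yields $\|v[u^\eta]-v^\eta\|\to0$.

\emph{Step 4: convergence of the cost.} The coins $\zeta_j^\eta$ are fair, mutually independent, and independent of $\int_0^\cdot\mathbf 1_{I^c}\dd W$. This process converges uniformly to $W$. Thus $\E[\mathbf 1_{\zeta^\eta=s}\Xi]\to2^{-k}\E\Xi$ for bounded continuous functionals $\Xi$ of $W$, and by density for all integrable ones. Take for $\Xi$ the leader's realized cost along $(u^s,x^s)$, and sum over $s$. We obtain $\J_1(u^\eta,v^\eta)\to\J_1(u,v)$. Together with Step 3, this gives $V\le\J_1(u,v)$. \hfill$\Box$

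\begin{remark}
Adding one independent Brownian motion that enters nowhere makes \emph{(L)} true and leaves $\underline V$ unchanged. So in every game the enlarged Brownian model has value $\underline V$.
\end{remark}

\begin{theorem}\label{lotneg}
Suppose that $\Gamma$ is not affine and $\kappa(\Gamma)\ge d$. For every $\alpha>0$ there is a game with constant coefficients, $n=4$ and $\Gamma_1=\R$ in which $V(\G)<\alpha V$. Here $\G$ is generated by $W$ and one independent two-valued random variable.
\end{theorem}

\paragraph{Proof.}
By Proposition \ref{cone}(i), there is a linear map $M$ with $MK=\R^d$. Let $\Lambda=\Gamma\cap\ker M$ and take $\beta$ from Proposition \ref{nonlin}. Put
\[
\pi(s)=\PP_\Lambda(-s\beta),\qquad \psi(s)=\ip{\beta}{\pi(s)} .
\]
Since $M\Gamma=\R^d$, the kernel of $M$ meets the relative interior of $\Gamma$. The multiplier rule \cite[Theorem 28.2]{R} therefore gives $\mu(s)\in\R^d$ with $\pi(s)=\PP_\Gamma(-s\beta-M^\top\mu(s))$. By Proposition \ref{cone}(i), $\mu$ is locally bounded.

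The function $\psi$ is continuous, monotone and not affine. So there are $s_-<s_+$ and an affine function $\ell$ that agrees with $\psi$ at $s_\pm$ and nowhere in between. By monotonicity, $\ell$ is not constant. Choose $\bar s\in(s_-,s_+)$ with $\psi(\bar s)$ strictly between $\psi(s_-)$ and $\psi(s_+)$. Then
\[
m_0:=\inf_{s\in\R}\big\{(\psi(s)-\psi(\bar s))^2+(\psi(s)-\ell(s))^2\big\}>0 .
\]
Indeed, the expression is at least $\frac12(\ell(s)-\psi(\bar s))^2$, so it is coercive. A zero of it would lie in $(s_-,s_+)$ and satisfy $\psi(s)=\ell(s)$, which is impossible.

\emph{The game.} Let $T=2$. With zero initial values, let
\[
\dd x^1=(u+\ip\beta v)\dd t+\lambda\ip{Mv}{\dd W},\qquad \dd x^2=\ip\beta v\dd t,\qquad \dd x^3=x^2\dd t .
\]
The variables $Y_1=\int_0^2(\frac32-t)\ip\beta v\dd t$ and $Y_2=\int_0^2(t-\frac12)\ip\beta v\dd t$ are linear in $(x^2(2),x^3(2))$. If $\ip\beta v$ is constant on $[0,1)$ and on $[1,2]$, they equal its two values. Set
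\begin{align*}
2\J_2&=\|x^1(2)\|^2+\|v\|^2,\\
2\J_1&=\|Y_1-\psi(\bar s)\|^2+\|Y_2-\ell(x^1(2))\|^2+\eps\|u\|^2 .
\end{align*}
We fix $\eps$ and let $\lambda\to\infty$. Suppose $\|u\|\le a$ and $v=v[u]$. Comparison with the constant control $\pi(0)$, followed by the equation for $x^1$, gives on every basis
\begin{equation}\label{apriori}
\|v\|+\|x^1(2)\|+\lambda\|Mv\|\le c_a .
\end{equation}

\emph{Without a lottery.} The adjoint of $x^1$ is the martingale $p(t)=\E[x^1(2)\mid\mathcal F_t]$. Write $\dd p=\ip q{\dd W}$ and $p_0=p(0)$. Then $v=\PP_\Gamma(-p\beta-\lambda M^\top q)$. Proposition \ref{cone}(i) and \eqref{apriori} give $\lambda\|q\|\le c_a$. Hence $\|p(t)-p_0\|\le c_a/\lambda$ for all $t$, and $|p_0|\le c_a$. By \eqref{firm},
\[
|v-\pi(p_0)|^2\le-(p-p_0)\ip{\beta}{v-\pi(p_0)}-\ip{\lambda q-\mu(p_0)}{Mv},
\]
so $\|v-\pi(p_0)\|^2\le c_a/\lambda$. Thus $(Y_1,Y_2,x^1(2))$ is within $c_a\lambda^{-1/2}$ of $(\psi(p_0),\psi(p_0),p_0)$ in $L^2$, and $2\J_1\ge m_0-c_a\lambda^{-1/2}$. Take $a^2=m_0/\eps$. Controls with $\|u\|>a$ have $2\J_1\ge m_0$. Therefore $2V\ge m_0/2$ for large $\lambda$.

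\emph{With a lottery.} Reveal at time $1$ an independent variable $S\in\{s_-,s_+\}$ with mean $\bar s$. Let $p^\circ(t)=\E[S\mid\mathcal G_t]$ and $v^\circ=\pi(p^\circ)$. Let $u^\circ=0$ on $[0,1)$ and $u^\circ=S-\psi(\bar s)-\psi(S)$ on $[1,2]$. Under $(u^\circ,v^\circ)$ we have $x^1(2)=S$, and the first two terms of $2\J_1$ vanish.

Let $w=v[u^\circ]-v^\circ$, and let $z$ be the resulting change in $x^1(2)$. Since $p^\circ$ is orthogonal to $W$,
\[
0\ge\J_2(u^\circ,v[u^\circ])-\J_2(u^\circ,v^\circ)=\tfrac12\|w\|^2+\tfrac12\|z\|^2+\E\int_0^2\ip{v^\circ+p^\circ\beta}{w}\dd t .
\]
The integrand is at least $-\ip{\mu(p^\circ)}{Mw}$, and $\|Mw\|\le c/\lambda$ by \eqref{apriori}. Hence $w$ and $z$ tend to $0$, and $2V(\G)\le\eps\|u^\circ\|^2+o(1)$. The control $u^\circ$ depends on neither $\eps$ nor $\lambda$. Choose $\eps$ small and then $\lambda$ large. \hfill$\Box$

\subsection{The discrete-time games}

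\begin{theorem}\label{dispos}
Assume \emph{(H1)--(H3)}. Then $V_h\to V$ in each of the following cases: \emph{(i)} $\Gamma$ is affine; \emph{(ii)} $\Gamma$ is bounded and all coefficients are deterministic and piecewise continuous.
\end{theorem}

\paragraph{Proof.}
Lemma \ref{gal} gives $\limsup V_h\le V$ in every game. Let $u_h\in\mathcal U_h$ be $h$-optimal, with response $v_h\in\mathcal V_h$. By (H2) these controls are bounded in $L^2$.

In case (i), let $(u,v)$ be a weak limit along a sequence realizing $\liminf V_h$. Let $w$ be a square integrable adapted process with values in the direction space of $\Gamma$. Approximate it strongly by step processes $w_h$ on the grid. The derivative of $\J_2(u_h,\cdot)$ at $v_h$ in the direction $w_h$ is zero. It is affine in $(u_h,v_h)$, so the same holds in the limit, and $v=v[u]$. Weak lower semicontinuity of $\J_1$ gives $V\le\liminf V_h$.

Case (ii) is proved in Appendix \ref{appB}. \hfill$\Box$

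\medskip
For unbounded $\Gamma$, the follower can take a macroscopic risk within one time step. His position is fixed during the step, so he hedges only the linear part of his exposure. The leader can exploit the nonlinear part.

\begin{theorem}\label{disneg}
Suppose that $\Gamma$ is unbounded and not affine, and let $d\ge1$. There is a game with deterministic piecewise constant coefficients and integer horizon in which
\[
\sup_{1/h\in\mathbb N}V_h<\underline V\le V .
\]
\end{theorem}

\paragraph{Proof.}
\emph{Step 1: the game.} Let $Z$ be standard normal. Choose a smooth function $\chi$ with compact support in $(1,\infty)$ such that
\[
\E\chi(Z)=-1,\qquad \E[Z\chi(Z)]=0 .
\]
Fix $\eta>0$ with $\eta(2+\E\chi(Z)^2)\le\frac14$. Take $\beta$ and $g$ from Proposition \ref{nonlin} with $\Lambda=\Gamma$. Take $r$ and $\sigma_\tau$ from Proposition \ref{cone}(iii).

The function $g_1=g(\cdot+1)-g$ is bounded. It tends to $0$ at $-\infty$ and is not identically $0$, so it is nonconstant. Hornik \cite[Theorem 5]{H} proved that, for any bounded nonconstant $g_1$, a finite signed measure annihilating all functions $y\mapsto g_1(ay+b)$ is zero. Apply the Hahn--Banach theorem in the space of continuous functions that are $o(1+|y|)$, with the weighted supremum norm. We obtain a finite sum
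\begin{equation}\label{net}
\hat\chi(y)=\sum_{i=1}^k\alpha_i\,g(a_iy+b_i),\qquad |\hat\chi(y)-\chi(y)|\le\frac\eta8(1+|y|)\quad(y\in\R).
\end{equation}

Let $T=k+2$ and $\Gamma_1=\R$. With zero initial values and $1\le i\le k$, let
\[
\dd y=\tau\ip rv\mathbf 1_{[0,1)}\dd W^1,\qquad \dd x^i=\ip\beta v\mathbf 1_{[i,i+1)}\dd t,\qquad \dd x^0=u\mathbf 1_{[k+1,T]}\dd t .
\]
We write time as a subscript in this proof. The follower's cost is
\[
2\J_2=\|y_T+x^0_T\|^2+\sum_{i=1}^k\|a_iy_T+b_i+x^i_T\|^2+\E\Big[\tau^2\int_0^1|v|^2\dd t+\int_1^T|v|^2\dd t\Big].
\]
The adjoint of $y$ is the martingale $p$ with terminal value
\begin{equation}\label{pT}
p_T=y_T+x^0_T+\sum_{i=1}^ka_i(a_iy_T+b_i+x^i_T).
\end{equation}
Put $z=p+y$, so that $z_T$ is a linear function of the terminal state. The leader's cost is $2\J_1=\mathcal I+1/(4\eta)$, where
\[
\mathcal I=\E z_T+\eta\big(\|y_T\|^2+\|z_T\|^2\big)+\frac2\eta\Big\|z_T-\sum_{i=1}^k\alpha_ix^i_T\Big\|^2+\eps\|u\|^2 .
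\]
Completing the square in $z_T$ shows that (H2) holds.

The variable $y_T$ is known at time $1$. By Jensen's inequality, the follower's optimal control on $[i,i+1)$ is constant and gives $x^i_T=g(a_iy_T+b_i)$. This holds on every basis, and also in $\mathcal V_h$ when $1/h\in\mathbb N$. Thus $\sum_i\alpha_ix^i_T=\hat\chi(y_T)$ along every response.

\emph{Step 2: continuous time, on any basis.} Let $q$ be the $W^1$-integrand of $p$. On $[0,1)$, condition \eqref{foc} reads $\tau v=\PP_{\tau\Gamma}(-qr)$. Hence the $W^1$-integrands of $y$ and $z$ there are $\sigma_\tau(q)$ and $\sigma_\tau(q)+q$. By Proposition \ref{cone}(iii), one of them is always at most $c\tau$ in absolute value. Therefore
\[
\E\int_0^T|\dd\langle y,z\rangle|\le c\tau\big(\|y_T\|+\|z_T\|\big).
\]

The function $F(y,z)=(1-y)^+z^-$ is convex in each variable, and its mixed derivative is bounded by $1$. Apply It\^o's formula to mollifications of its two factors. Since $y$ is continuous, the pure second-order terms and the jump terms are nonnegative. We obtain
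\[
\E F(y_T,z_T)\ge\E z_0^--\E\int_0^T|\dd\langle y,z\rangle|\ge-\E z_T-c\tau\big(\|y_T\|+\|z_T\|\big).
\]
On the other hand, $F(y,z)\le(1+|y|)|z-\chi(y)|$, because $\chi=0$ on $(-\infty,1]$. Put $Y=\|y_T\|$ and $\Delta=\|z_T-\hat\chi(y_T)\|$. By \eqref{net},
\[
\E z_T\ge-(1+Y)\Delta-\frac\eta8(1+Y)^2-c\tau(Y+\|z_T\|).
\]
Since $\frac2\eta\Delta^2-(1+Y)\Delta\ge-\frac\eta8(1+Y)^2$, it follows that
\[
\mathcal I\ge-\frac\eta2+\frac\eta2\big(Y^2+\|z_T\|^2\big)-c\tau(Y+\|z_T\|)\ge-\eta\ge-\frac18
\]
for all small $\tau$, whatever $u$, $\eps$ and the basis are.

\emph{Step 3: discrete time.} Take $Z=W^1_h/\sqrt h$. Define $v\in\mathcal V_h$ by $\tau v=\PP_{\tau\Gamma}(h^{-1/2}r)$ on $[0,h)$, by the constants of Step 1 on $[1,k+1)$, and by $v=\PP_\Gamma(0)$ elsewhere. Proposition \ref{cone}(iii) gives $\|y_T-Z\|\le c\tau$.

Let $u=0$ before time $k+1$. After that, let $u$ be the $\mathcal F_1$-measurable constant for which \eqref{pT} becomes $p_T=\chi(Z)-Z$. Its norm is bounded uniformly in $h$ and in $\tau\le1$.

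We check that $v$ is the response to $u$ in $\mathcal V_h$. On a step $[jh,(j+1)h)\subset[0,1)$, the first-order condition is
\[
\tau v=\PP_{\tau\Gamma}(-q_jr),\qquad q_j=h^{-1}\E\big[p_T(W^1_{(j+1)h}-W^1_{jh})\mid\mathcal F_{jh}\big].
\]
Since $\E[Z\chi(Z)]=0$, we have $q_0=-h^{-1/2}$. Also $q_j=0$ for $j\ge1$. The conditions on $[1,T]$ hold by construction. By convexity, $v$ is optimal.

Now $z_T=\chi(Z)+y_T-Z$. Hence $\E z_T=-1$ and $\Delta\le\eta/4+c\tau$. Uniformly in $h$,
\[
\mathcal I\le-1+\eta\big(1+\E\chi(Z)^2\big)+\frac\eta8+c(\tau+\eps)\le-\frac12
\]
for small $\tau$ and $\eps$. Comparison with Step 2 finishes the proof. \hfill$\Box$

\subsection{Existence of global solutions}

\begin{theorem}\label{exist}
If $\Gamma$ is affine, every game satisfying \emph{(H1)--(H3)} has a unique global solution. Otherwise, for each $d\ge1$ there is a game with constant coefficients and $n=4$ in which $V(\G)$ is not attained on any basis.
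\end{theorem}

\paragraph{Proof.}
If $\Gamma$ is affine, the map $u\mapsto v[u]$ is affine and continuous. So $\J_1(u,v[u])$ is continuous and strongly convex on $\mathcal U$, and it has a unique minimizer.

Otherwise take $\beta$ and $g$ from Proposition \ref{nonlin} with $\Lambda=\Gamma$. Let $g_0<\sup g$ be a value of $g$. The function $(g-g_0)^2$ has a zero and a finite positive limit at $-\infty$, so it is not convex. Neither is $F(s)=(g(s)-g_0)^2+\eps s^2$ for small $\eps>0$. Choose a point $\bar u$ where $F$ exceeds its convex envelope, and let $2a$ be the slope of the envelope there. Then $H(s)=F(s)-2a(s-\bar u)$ attains its minimum at two points $s_-<\bar u<s_+$, and $H(\bar u)>\min H$.

Let $T=1$ and $\Gamma_1=\R$. With zero initial values, let
\[
\dd x^1=(u+\ip\beta v)\dd W^1,\qquad \dd x^2=(\ip\beta v-g_0)\dd W^1,\qquad \dd x^3=(u-\bar u)\dd t .
\]
Take $2\J_2=\|x^1(1)\|^2+\|v\|^2$. By It\^o's isometry the follower minimizes pointwise, so $\ip\beta{v[u]}=g(u)$. Take
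\[
2\J_1=\eps\|u\|^2+\|x^3\|^2+\|x^2(1)\|^2+\|x^3(1)-a\|^2 .
\]
Then
\[
2\J_1(u,v[u])=\E\int_0^1H(u)\dd t+\|x^3\|^2+\|x^3(1)\|^2+a^2\ge\min H+a^2 .
\]
Rapid switching between $s_-$ and $s_+$ with mean $\bar u$ approaches this bound. Equality would force $x^3=0$, hence $u=\bar u$, and $H(\bar u)>\min H$. \hfill$\Box$

\section{Conclusions and remarks}\label{sec4}

We have found three nested classes of constraint sets. Existence in every game requires an affine set. Convergence of the discrete-time values allows bounded sets as well. Irrelevance of lotteries allows, in addition, all sets with $\kappa(\Gamma)<d$. These statements concern all games with a given constraint set, and a particular game may behave better.

Some questions remain open. (i) For bounded $\Gamma$ we proved convergence only with deterministic piecewise continuous coefficients. (ii) For unbounded non-affine $\Gamma$ we have not shown that $V_h$ has a limit, nor identified a continuous-time game that would represent it. (iii) We have not treated the closed-loop memoryless information structure of \cite{BCS,ZZ}.

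\appendix

\section{Properties of the projection and the recession cone}

We use the standard inequality
\begin{equation}\label{firm}
|\PP_\Lambda a-\PP_\Lambda b|^2\le\ip{a-b}{\PP_\Lambda a-\PP_\Lambda b}.
\end{equation}
We also use the following fact \cite[Theorem 8.2]{R}: if $v_k\in\Gamma$ and $|v_k|\to\infty$, then all limit points of $v_k/|v_k|$ lie in $K$.

\begin{proposition}\label{nonlin}
If $\Gamma$ is not affine, there is a vector $\beta$ with the following property. Let $\Lambda=\Gamma$, or let $\Lambda=\Gamma\cap\ker M$ for a linear map $M$ with $MK=\R^d$. Then the functions
\[
\psi(s)=\ip\beta{\PP_\Lambda(-s\beta)},\qquad g(s)=\Big\langle\beta,\ \arg\min_{v\in\Lambda}\big\{|v|^2+(s+\ip\beta v)^2\big\}\Big\rangle
\]
are Lipschitz, nonincreasing, nonconstant and bounded above. In particular, they are not affine.
\end{proposition}

\paragraph{Proof.}
A proper supporting hyperplane at a relative boundary point gives $\beta$ such that $\ip\beta\cdot$ is bounded above and nonconstant on $\Gamma$. In particular $\ip\beta\cdot\le0$ on $K$.

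The functional is also nonconstant on $\Gamma\cap\ker M$. Indeed, every $v\in\Gamma$ can be moved into this set by adding some $r\in K$. If the functional had a constant value $b$ there, it would be at least $b$ on $\Gamma$. It would then vanish on $K$, and so equal $b$ on all of $\Gamma$.

For $v\in\Lambda$ and $s>0$, the definition of the projection gives
\[
\psi(-s)\ge\ip\beta v-\frac{|v|^2}{2s},\qquad \psi(s)\le\ip\beta v+\frac{|v|^2}{2s}.
\]
Hence $\psi$ is nonconstant. It is Lipschitz and nonincreasing by \eqref{firm}. The first-order condition for $g$ is $g(s)=\psi(s+g(s))$. So $g=\psi\circ(\mathrm{id}-\psi)^{-1}$ has the same properties. \hfill$\Box$

\begin{proposition}\label{cone}
\begin{enumerate}
\item[(i)] A linear map $M:\R^m\to\R^d$ with $MK=\R^d$ exists if and only if $d\le\kappa(\Gamma)$. For such a map, $v=\PP_\Gamma(a-M^\top\mu)$ implies $|\mu|\le c(|a|+|v|)$.
\item[(ii)] For each $\eps>0$ there is $c_\eps$ such that $|\varphi(0,q)|^2\le\eps|q|^2+c_\eps$ whenever $\ip{D_2r}q\ge0$ for all $r\in K$.
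\item[(iii)] If $\Gamma$ is unbounded, there is a unit vector $r$ such that $\sigma_\tau(s)=\ip r{\PP_{\tau\Gamma}(-sr)}$ satisfies, for all $\tau>0$,
\[
|\sigma_\tau(s)+s|\le c\tau\quad(s\le0),\qquad \min\{|\sigma_\tau(s)|,|\sigma_\tau(s)+s|\}\le c\tau\quad(s\in\R).
\]
\end{enumerate}
\end{proposition}

\paragraph{Proof.}
(i) If $MK=\R^d$, then $d\le\dim K$. Equality makes $M$ injective on the span of $K$, so that $K$ is a subspace. Conversely, a subspace maps onto every $\R^d$ with $d\le\dim K$. If $K$ is not a subspace, take the quotient of its span by the line through a relative interior point of $K$. The image of $K$ is a cone containing a neighbourhood of $0$, so it is the whole quotient. The quotient has dimension $\dim K-1$.

For the estimate, let $\mu\ne0$. Choose $r\in K$ with $Mr=-\mu/|\mu|$ and $|r|\le c$, as a nonnegative combination of fixed preimages of the signed coordinate vectors. Since $v+r\in\Gamma$, we have $\ip{v-a+M^\top\mu}r\ge0$.

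(ii) The fact recalled above gives $\operatorname{dist}(v,K)\le\eps|v|+c_\eps$ on $\Gamma$. Compare $v=\varphi(0,q)$ with a fixed point of $\Gamma$ in \eqref{foc}:
\[
\tfrac\delta2|v|^2\le c(1+|q|)-\ip{D_2v}q\le c(1+|q|)+c|q|(\eps|v|+c_\eps).
\]
The claim follows from Young's inequality after renaming $\eps$.

(iii) By scaling, take $\tau=1$. For a unit vector $r\in K$ and $s\le0$, we have $\operatorname{dist}(-sr,\Gamma)\le|\PP_\Gamma(0)|$. This gives the first bound. If $K$ contains a line, choose $r$ on it; the first bound then holds for all $s$.

Otherwise some linear functional $\ip e\cdot$ is positive on $K\setminus\{0\}$. So is $\ip{\PP_Ke}\cdot$, which dominates it on $K$. Let $r=\PP_Ke/|\PP_Ke|$. Then $\ip r\cdot$ is bounded below on $\Gamma$. Since $\sigma_1$ is nonincreasing, it is bounded on $[0,\infty)$. \hfill$\Box$

\section{The proof of Theorem \ref{dispos}(ii)}\label{appB}

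Since $K=\{0\}$, Theorem \ref{lotpos} gives $V=\underline V$. So it suffices to imitate a discrete-time play by a continuous-time play with lotteries.

Let $t_j=jh$. Write an $h$-optimal control $u\in\mathcal U_h$ and its response $v\in\mathcal V_h$ as functionals of a Brownian motion $\hat W$. Let $\hat x$ be the state, $(\hat p,\hat q)$ the adjoint, and $\hat\sigma=C\hat x+D_1u+D_2v$. All these processes are bounded in $L^2$ uniformly in $h$. Let $\E_j$ be the conditional expectation given $H_j=\hat W(\cdot\wedge t_j)$. We use two parameters $L$ and $\eps$, and take limits in the order $h\to0$, $\eps\to0$, $L\to\infty$.

\emph{Step 1: regular steps.} Call step $j$ \emph{regular} if the coefficients are continuous on $[t_j,t_{j+1}]$ and
\[
|\hat\sigma(t_j)|^2+h^{-1}\E_j\int_{t_j}^{t_{j+1}}|\hat q|^2\dd t\le L^2 .
\]
This event is determined by $H_j$. By Markov's inequality, the other steps have expected total length at most $c/L^2+ch$. On a regular step put
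\[
\sigma=\hat\sigma(t_j),\qquad q=h^{-1}\E_j\int_{t_j}^{t_{j+1}}\hat q\,\dd t,\qquad \nu_j=\int_{t_j}^{t_{j+1}}(\hat q-q)\dd\hat W .
\]
On the other steps put $\sigma=\hat\sigma$ and $q=\hat q$. As $h\to0$,
\begin{equation}\label{B1}
\|\hat\sigma-\sigma\|\to0,\qquad \sup_t\Big\|\int_0^tC^*(\hat q-q)\dd s\Big\|\to0,\qquad \|\mathbf 1_{\rm regular}\,(v-\varphi(\hat p,q))\|\to0 .
\end{equation}
Indeed, the oscillation of the coefficients on regular steps tends to $0$ uniformly. Freezing $\hat x$ and $\hat p$ at the last grid point changes them by $O(\sqrt h)$ in $\|\cdot\|$. This gives the first limit. For the second, freeze $C$. The integrals over whole steps are then martingale differences whose variances add up to $O(h)$. For the third, note that $v(t_j)$ minimizes
\[
w\mapsto h^{-1}\E_j\int_{t_j}^{t_{j+1}}\Big(\tfrac12\ip{R_2w}w+\ip{B_2^\top\hat p+D_2^*\hat q}w\Big)\dd t
\]
over the bounded set $\Gamma$. Such a minimizer is Lipschitz in the coefficients of the quadratic.

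\emph{Step 2: comparison over one step.} Condition on $H_j$ at a regular step. Let $\Sigma\in\R^{2n\times d}$ have blocks $\sigma$ and $q$, so that $|\Sigma|\le L$. Let $\Delta$ be the increment of $\hat W$, and let $\nu=(0,\nu_j)\in\R^{2n}$. Then
\[
\Delta\sim N(0,hI),\qquad \E_j[\nu\Delta^\top]=0,\qquad \E_j|\nu|^2\le L^2h .
\]
Let $\gamma=N(0,\eps^2I_{2n})$, and let $\phi$ be the convolution of a $1$-Lipschitz function with $\gamma$. Its first three derivatives are bounded by $c_\eps$. Expand $\phi(\nu+\Sigma\Delta)$ to second order in $\Sigma\Delta$.

In the expectation of the first-order term we may subtract $\nabla\phi(0)+D^2\phi(0)\nu$ from $\nabla\phi(\nu)$. The remainder is at most $c_\eps\min\{|\nu|,|\nu|^2\}\le c_\eps|\nu|^{3/2}$. H\"older's inequality gives $\E_j[|\nu|^{3/2}|\Delta|]\le c_Lh^{5/4}$. In the second-order term we may replace $D^2\phi(\nu)$ by $D^2\phi(0)$, at a cost $O(h^{3/2})$. Therefore
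\[
\E_j\phi(\nu+\Sigma\Delta)=\E_j\phi(\nu)+\frac h2\operatorname{tr}\big(\Sigma^\top D^2\phi(0)\Sigma\big)+O_{L,\eps}(h^{5/4}).
\]
The same formula holds when $\nu$ is replaced by a copy $\nu'$ independent of $\Delta$. By Kantorovich--Rubinstein duality, the Wasserstein distance of order one satisfies
\begin{equation}\label{B2}
\mathcal W_1\big(\gamma*\operatorname{Law}(\nu+\Sigma\Delta),\ \gamma*\operatorname{Law}(\nu'+\Sigma\Delta)\big)\le c_{L,\eps}h^{5/4}.
\end{equation}

\emph{Step 3: the coupling.} Take a basis carrying independent objects $W$, $Z_0\sim\gamma$, and uniform variables revealed at the grid points. We construct $\hat W$ and vectors $Z_j$ step by step, keeping the following properties:
\begin{quote}
$(H_j,Z_j)$ is $\mathcal G_{t_j}$-measurable, $H_j$ is a Brownian path up to $t_j$, and $Z_j$ has law $\gamma$ and is independent of $H_j$.
\end{quote}
The process $\hat W$ will be a Brownian motion in its own filtration, though not in $\G$.

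On a step that is not regular, let $\hat W$ have the increments of $W$, and let $Z_{j+1}=Z_j$.

On a regular step, wait until $t_{j+1}$. Use a fresh uniform variable to draw $\nu_j'$ from the conditional law of $\nu_j$ given $H_j$. Put
\[
Y_j=Z_j+\Sigma\big(W(t_{j+1})-W(t_j)\big)+(0,\nu_j').
\]
Then draw the increments of $\hat W$ on this step together with $Z_{j+1}$. Given $H_j$, they are to be an independent Brownian path and a vector of law $\gamma$. Put
\[
\hat Y_j=Z_{j+1}+\Sigma\big(\hat W(t_{j+1})-\hat W(t_j)\big)+(0,\nu_j).
\]
Given $H_j$, the laws of $\hat Y_j$ and $Y_j$ are the two laws in \eqref{B2}. An optimal coupling can be selected measurably in $H_j$ \cite[Corollary 5.22]{Vi}. By the transfer theorem \cite[Theorem 6.10]{Ka}, the draw can therefore be made a function of $H_j$, $Y_j$ and another fresh uniform variable, with $\E_j|Y_j-\hat Y_j|\le c_{L,\eps}h^{5/4}$. The displayed properties are preserved.

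Let $N$ be the sum of the jumps $\nu_j'$ at the ends of the regular steps. It is a $\G$-martingale orthogonal to $W$, and $\|q\|^2+\|N(T)\|^2=\|\hat q\|^2$. The processes $u,v,\sigma,q$ are $\G$-adapted. Define
\[
X=\Big(\int\sigma\,\dd W,\ \int q\,\dd W+N\Big),\qquad \hat X=\Big(\int\sigma\,\dd\hat W,\ \int\hat q\,\dd\hat W\Big).
\]
The difference $X-\hat X$ is constant on steps that are not regular. Over a regular step it increases by $Z_{j+1}-Z_j+Y_j-\hat Y_j$. Inside such a step it moves by at most $cL\sqrt h$ in $L^2$. The terms $Z_{j+1}-Z_j$ telescope, so
\begin{equation}\label{B3}
\sup_t\E|X(t)-\hat X(t)|\le c\eps+c_{L,\eps}h^{1/4}.
\end{equation}
The first component $X^1-\hat X^1$ is a difference of two stochastic integrals with integrands bounded by $L$. It is thus bounded in $L^4$ by $cL$. By \eqref{B3} and interpolation, it tends to $0$ in $L^2$, uniformly in $t$.

\emph{Step 4: conclusion.} Let $x$ be the state of $(u,v)$ on the new basis, driven by $W$. Let $p$ solve \eqref{adj} forward from $\hat p(0)$, with $q$ and $N$ as above. Then
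\begin{align*}
x-\hat x&=\int A(x-\hat x)\dd s+\int\big(C(x-\hat x)+\hat\sigma-\sigma\big)\dd W-\int(\hat\sigma-\sigma)\dd\hat W+X^1-\hat X^1,\\
p-\hat p&=-\int\big(A^\top(p-\hat p)+Q_2(x-\hat x)+C^*(q-\hat q)\big)\dd s+X^2-\hat X^2 .
\end{align*}
The $\dd W$-integrand equals $Cx+D_1u+D_2v-\sigma$, so it is $\G$-adapted. Gronwall's lemma, \eqref{B1} and Step 3 give
\[
\sup_t\|x(t)-\hat x(t)\|\to0,\qquad \sup_t\E|p(t)-\hat p(t)|\to0 .
\]
Since the coefficients are deterministic, $\J_1(u,v)\le V_h+o(1)$ on the new basis.

The defect $e=p(T)-\Phi_2x(T)$ tends to $0$ in $L^1$ and is bounded in $L^2$. So it tends to $0$ in $L^{3/2}$. The residual $v-\varphi(p,q)$ is bounded by the diameter of $\Gamma$. On regular steps it tends to $0$ in $L^1$, by \eqref{B1}. Lemma \ref{stab} now gives
\[
\limsup_{\eps\to0}\limsup_{h\to0}\|v[u]-v\|^2\le c/L^2 .
\]
Consequently $V=\underline V\le\liminf_{h\to0}V_h+c/L$. Letting $L\to\infty$ completes the proof. \hfill$\Box$

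\end{document}
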